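\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Truthful multicast rate allocation with feedback\\ independent of the number of receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strategic receivers that share bandwidth within multicast groups and compete for it across groups. Existing efficient mechanisms for this problem collect a message from every receiver. We show that a number of messages independent of the population suffices if a fraction $\eps$ of the welfare may be lost. For concave nondecreasing utilities and quasi-linear payoffs, we construct a randomized mechanism in which truthful behavior is a dominant strategy and the expected welfare is at least $1-\eps$ times the optimum. The mechanism is always feasible, is individually rational, runs no deficit, and uses no prior or bound on the utilities. The expected number of receivers that send anything is $O(\eps^{-2}\kappa d\log(\kappa/\eps))$, where $d$ counts the (group, link) pairs on contested links and $\kappa$ is the largest number of groups on a link. On multicast trees whose bandwidth coefficients have product form, it is $O(\eps^{-2}d\log d)$.

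If the optimal welfare is known within a factor of two, the mechanism needs only one sealed round. Among one-round protocols, truthful or not, the first bound is then optimal in the worst case up to its logarithm, and the second up to a constant. Interactive protocols still need $\Omega(d/\eps^2)$ speakers on a single link.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Multicast exists because a stream costs a link the same whether one receiver or a million lie behind it. The groups using a link compete for its capacity, while the members of a group share whatever their group obtains. Sinha and Anastasopoulos~\cite{SA} studied this combination of a private and a public good. They proposed a mechanism for implementing the welfare maximizing rates in Nash equilibrium, with allocations that are feasible for all messages, and they measured its complexity by the size of its message space.

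That size is linear in the number $N$ of receivers. Every receiver quotes a demand and two prices for each link of its route. Thus the data are shared but the signalling is not, and a large audience produces the flood of feedback that multicast protocols are designed to avoid~\cite{NB}. In addition, Nash equilibrium asks each receiver to know or to learn what all the others will do. This paper asks whether the signalling can be made independent of the audience, under incentives that require no such knowledge.

Polling a uniform sample does not work. A single receiver may hold most of the welfare, and the designer does not know which one. Receivers must therefore select themselves, with larger stakes speaking more often, and a small receiver that speaks must be given extra weight to stand for those who do not. But then a receiver's weight depends on its own report, and the usual Vickrey--Clarke--Groves (VCG) argument for truthfulness no longer applies.

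\subsection{Contributions}

The first contribution is a mechanism that resolves this conflict (Theorem~\ref{thmain}). It applies to every network in the model of~\cite{SA}, with concave nondecreasing utilities. Truthful behavior is a weakly dominant strategy for every realization of the designer's coins, and the expected welfare is at least a fraction $1-\eps$ of the optimum. The expected number of receivers that speak is
\[
O\big(\eps^{-2}\min\{\,n\log n,\ \kappa d\log(\kappa/\eps)\,\}\big).
\]
Here $d$ and $\kappa$ are as in the abstract, and $n$ is the number of classes of receivers that load the network in the same proportions. On trees with product-form coefficients $n\le d$. Each speaker sends a list of numbers whose length is also bounded independently of $N$. All other receivers only listen, and are served free of charge.

The construction uses a feature of the multicast model: bandwidth is shared, but each receiver consumes a single rate that the designer may lower individually. Capacity is \emph{reserved} according to the reweighted reports. The rate \emph{delivered} to a receiver is its favorite item on a price list computed without its report. A regularizer ensures that the two rates nearly agree.

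The second contribution is a set of lower bounds that hold even without incentive constraints (Theorem~\ref{thlower}). They are worst-case bounds, for small $\eps$ and large $N$. Among one-round protocols that know the optimal welfare within a factor of two, $n\log n/\eps^2$ is optimal up to a constant and $\kappa d/\eps^2$ is necessary on general networks. In this model, truthfulness therefore costs only a constant factor on trees with product-form coefficients. Interaction can save at most the factor $\log n$ on a single link. Randomization and a positive $\eps$ are both necessary for a bound independent of $N$.

Finally, a small modification gives exact budget balance at a further welfare loss of $\eps+1/N$. If reports are fixed before the coins are drawn, it also makes truthful reporting the only equilibrium (Theorem~\ref{thsbb}).

\subsection{Relevant literature}

Nash implementation for multirate multicast is studied in~\cite{KT,SA,HA}, and scalar-message versions of VCG in~\cite{YH,JT}. These works aim at exact efficiency and take a message from every agent. The marginal cost mechanism for a single multicast stream~\cite{FPS} has dominant strategies and needs only two messages per link, but every receiver reports.

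Applying a demand-revealing mechanism to a sample of the population goes back to Green and Laffont~\cite{GL}. The closest recent works are the following. Anagnostides, Fotakis and Patsilinakos~\cite{AFP} show that a uniform sample of size independent of the population approximates the median mechanism for facility location. They also implement the Vickrey auction with about one bit per bidder. Brustle, Fioravanti, Ponitka and Vollen~\cite{BFPV} show that a uniform panel of size $O(m\log(1/\eps)/\eps^2)$ divides a budget among $m$ projects with additive error $\eps$, for bounded Lipschitz costs and a panel that optimizes. They prove a lower bound of $\Omega(m/\eps^2)$, and show that no panel size gives a purely multiplicative guarantee. Our guarantee is multiplicative, allows unbounded differences between agents, and holds for strategic agents. Importance sampling of a sum of functions is studied in~\cite{LS,Bao} and is used for voting in~\cite{MSW}. Those results do not concern incentives.

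Several ingredients are borrowed. The selection rule is priority sampling~\cite{DLT}, run with suppression timers as in~\cite{NB}. Setting a parameter from agents who cannot profit from it is the method of random sampling auctions~\cite{GHKSW}. The price lists are derived from Clarke's tax~\cite{Clarke}, and the stability of regularized optimization is familiar from learning theory~\cite{BE}. Section~\ref{secsbb} uses a random recipient of the revenue~\cite{Faltings} and a strictly truthful side lottery, as in~\cite{NST}. To our knowledge, the separation of reserved from delivered rates that makes importance sampling truthful is new, as are the resulting bounds.

Section~\ref{secCP} states the allocation problem. Section~\ref{secmech} presents the mechanism, and Section~\ref{secsbb} its budget balanced version. Section~\ref{seclower} contains the lower bounds and Section~\ref{secdisc} discusses what remains open.

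\section{Centralized Problem}\label{secCP}

The model is that of~\cite{SA}. There is a set $\mN$ of $N$ agents, the receivers. Agent $i$ belongs to a group $k(i)$ and has a route $\mL_i$, which is a nonempty set of links. A rate $x_i$ for this agent requires bandwidth $\alpha_i^lx_i$ on each $l\in\mL_i$, where $\alpha_i^l>0$. Let $\mG_k^l$ be the set of members of group $k$ that use link $l$. Let $\mK^l$ be the set of groups present on $l$, and $K^l=|\mK^l|$. With capacities $c^l>0$, the feasible set is
\[
X=\Big\{x\in\R_+^{N}:\ \sum_{k\in\mK^l}\max_{i\in\mG_k^l}\alpha_i^lx_i\le c^l\ \text{ for all } l\Big\}.
\]
The designer wishes to solve
\begin{equation}
W^*=\max_{x\in X}W(x),\qquad W(x)=\sum_{i\in\mN}v_i(x_i). \tag{CP}
\end{equation}

\subsection{Assumptions}

\begin{enumerate}
\item[(A1)] Each $v_i:\R_+\to\R_+$ is continuous, concave and nondecreasing, with $v_i(0)=0$. It is private to agent $i$, whose payoff is $v_i(x_i)-t_i$ when it pays the tax $t_i$. Groups, routes and coefficients are public.
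\item[(A2)] Every link is contested, that is, $K^l\ge2$.
\end{enumerate}
Assumption (A2) loses no generality. A link used by one group only caps the rates of its users. It can be deleted after replacing $v_i(x)$ by $v_i(\min\{x,\text{cap}\})$, and an agent left without links is given its cap. In particular, private access links do not count in the parameters below.

Two agents are in the same \emph{class} if they have the same group, the same route and proportional vectors $(\alpha_i^l)_l$. Let $n$ be the number of classes, and put
\[
d=\sum_lK^l,\qquad \kappa=\max_lK^l,\qquad
\Gamma(\eps)=\min\{\,n\log n,\ \kappa d\log(\kappa/\eps)\,\}.
\]
Logarithms are natural, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Adding receivers to groups already present on their links changes neither $d$ nor $\kappa$.

Suppose that the routes of each group are paths from the root of a tree, and that the coefficients have the \emph{product form} $\alpha_i^l=h_i\,g_{k(i)}^l$, as when they all equal one. A class is then determined by its group and its last contested link, so $n\le d$.

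We repeatedly use three facts about a concave nondecreasing function $g$ with $g(0)=0$. For $\xi>0$ and $\lambda\ge1$, with $g'$ the right derivative,
\begin{equation}\label{eqconc}
g(\lambda\xi)\le\lambda g(\xi),\qquad g(\xi)\le g(1)\max\{1,\xi\},\qquad g'(\xi)\le g(\xi)/\xi .
\end{equation}

\subsection{Two descriptions of the feasible set}

The designer will reserve capacity by choosing a vector $z$, with one coordinate for each (group, link) pair or one for each class. In both cases the all-ones vector $\one$ represents a fair reference allocation.

\begin{lemma}\label{lemform}
There are reference rates $r_i>0$, a compact, convex, downward closed set $Z\subset\R_+^D$ containing $\one$, and functions $f_i(z)=\min_{e\in E_i}\beta_{ie}z_e$ with $\beta_{ie}>0$ and $f_i(\one)=1$, such that:
\begin{enumerate}
\item[(F1)] $x\in X$ if and only if, for some $z\in Z$, $0\le x_i\le r_if_i(z)$ for all $i$;
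\item[(F2)] every $z\in Z$ satisfies $\sum_ez_e\le D$, $z_e\le H$ and $f_i(z)\le H$;
\item[(F3)] $\max\{1,f_i(z)\}\le\gamma(1+z_e)$ for all $z\in Z$ and $e\in E_i$.
\end{enumerate}
One may take $(D,H,\gamma)=(d,\kappa,\kappa)$, the \emph{link form}. One may also take $(D,H,\gamma)=(n,n,1)$ with $f_i(z)=z_j$ for $i$ in class $j$, the \emph{class form}.
\end{lemma}

\begin{proof}
For the link form, let $z_{kl}c^l/K^l$ be the bandwidth of group $k$ on link $l$, so that $Z=\{z\ge0:\sum_kz_{kl}\le K^l\text{ for all }l\}$. Put
\[
r_i=\min_{l\in\mL_i}\frac{c^l}{K^l\alpha_i^l},\qquad
f_i(z)=\min_{l\in\mL_i}\frac{c^l\,z_{k(i)l}}{K^l\alpha_i^l\,r_i}.
\]
The link attaining $r_i$ shows that $f_i\le\kappa$, and the other claims are immediate.

For the class form, write $\alpha_i=h_i\bar\alpha_j$ for $i$ in class $j$. Let $Y$ be the feasible set of the network that has one agent per class, with coefficients $\bar\alpha_j$. Then $x\ge0$ is in $X$ if and only if $(\max_{i\in j}h_ix_i)_j\in Y$. Let $m^0$ maximize $\sum_j\log m_j$ on $Y$; this is the proportionally fair point~\cite{KMT}. Its optimality condition is $\sum_jm_j/m_j^0\le n$ for all $m\in Y$. Take $Z=\{(m_j/m_j^0)_j:m\in Y\}$ and $r_i=m_j^0/h_i$.
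\end{proof}

\section{A mechanism with weak budget balance}\label{secmech}

The designer can broadcast to all agents, and its coins are public. An agent is a \emph{speaker} if it sends any message. Listening and remaining silent are not counted.

\subsection{Mechanism}

Fix $\eta\in(0,1/2]$ and put $T=\Gamma(\eta)/\eta^2$. Use the class form if the first term attains the minimum in $\Gamma(\eta)$, and the link form otherwise. Rates of agent $i$ are measured in units of $r_i$.

\medskip\noindent\textbf{Message space.}
Let $\delta$ be the largest integer power of $1+\eta$ that is at most $\eta$. The \emph{levels} are $q_b=\delta(1+\eta)^b$ for $b\ge0$, and one of them equals $1$. For $b\ge1$, \emph{layer} $b$ is the interval $[q_{b-1},q_b]$. Let $B_i$ be the largest $b$ for which it is feasible to give agent $i$ alone the rate $r_iq_b$. By (F1) and (F2), $1\le q_{B_i}\le H$. The number of levels not exceeding $H$ is
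\[
\bar B=O\big(\eta^{-1}\log(H/\eta)\big).
\]

A \emph{report} of agent $i$ is a list $(v_i(r_iq_b))_{0\le b\le B_i}$ arising from some function that satisfies (A1). Let $u_i$ be the piecewise linear function through the origin and the points $(q_b,v_i(r_iq_b))$, continued as a constant after $q_{B_i}$. It is concave and nondecreasing. Write $s_{ib}$ for its slope on layer $b$, and call $a_i=u_i(1)$ the \emph{score} of the agent.

Independently for each agent, the designer draws $U_i$ uniformly from $(0,1)$ and marks the agent as a \emph{witness} with probability $\rho=2/T$. The \emph{priority} of agent $i$ is $a_i/U_i$. There are two stages.
\begin{enumerate}
\item A clock descends from $\infty$ to $0$. A witness with positive score speaks when the clock reaches its priority. The clock stops at the second speaker, and its final value $\tau$ is broadcast. If there is no second speaker, $\tau=0$.
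\item Simultaneously, each agent that is not a witness sends its report if $a_i>\tau U_i$, and otherwise remains silent. Any other message is treated as silence.
\end{enumerate}

\noindent\textbf{Allocation function.}
Put $\hat u_i=\max\{1,\tau/a_i\}\,u_i$ for a speaker of the second stage, and $\hat u_i=0$ for every other agent. Let $\mu=3\gamma\tau/\eta$ and define, on $Z_\delta=\{z\in Z:z\ge\delta\one\}$,
\begin{equation}\label{eqF}
\widehat W(z)=\sum_i\hat u_i(f_i(z)),\qquad
R(z)=\sum_e(\log z_e-z_e\log z_e),\qquad F=\widehat W+\mu R .
\end{equation}
The function $F$ is concave. The designer broadcasts a maximizer $\hat z$, and $y_i=f_i(\hat z)\ge q_0$ is the rate \emph{reserved} for agent $i$. Ties between maximizers, here and below, are broken lexicographically.

A witness receives the rate $r_iq_0$ and pays nothing. For any other agent $i$, let $F_{-i}$ be $F$ without the term of agent $i$, and let $z^{-i}$ be its maximizer. Put $\xi_i^0=f_i(z^{-i})$, and let $b_i^0$ be the largest $b$ with $q_b\le\xi_i^0$. The cost to the others of reserving $\xi$ for agent $i$ is
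\[
C_i(\xi)=F_{-i}(z^{-i})-\max\{F_{-i}(z):z\in Z_\delta,\ f_i(z)\ge\xi\},
\]
with $C_i(\xi)=\infty$ if there is no such $z$. Since $F_{-i}$ and $f_i$ are concave, $C_i$ is convex. It is nondecreasing and vanishes on $[0,\xi_i^0]$. The unit price of layer $b$ is
\begin{equation}\label{eqprice}
\pi_{ib}=0\quad\text{for } b\le b_i^0,\qquad
\pi_{ib}=\frac{C_i(q_{b+2})-C_i(q_{b+1})}{q_{b+2}-q_{b+1}}\quad\text{for } b>b_i^0,
\end{equation}
where the last expression is $\infty$ if $C_i(q_{b+2})=\infty$. These prices are nondecreasing in $b$, are infinite for $b>B_i$, and do not depend on the message of agent $i$.

The \emph{delivered} rate is $x_i=r_iq_{b_i}$, where
\begin{equation}\label{eqdeliver}
b_i=\max\big(\{0\}\cup\{b\ge1:\ q_b\le y_i,\ s_{ib}\ge\pi_{ib}\}\big).
\end{equation}
For a silent agent $\hat z=z^{-i}$, so \eqref{eqdeliver} gives $b_i=b_i^0$ whatever its slopes are. Such an agent simply takes the highest level that the reservation allows, and no prices need be computed for it.

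\medskip\noindent\textbf{Tax function.}
An agent that is not a witness pays for the layers it receives:
\begin{equation}\label{eqtax}
t_i=\sum_{b=1}^{b_i}\pi_{ib}\,(q_b-q_{b-1}).
\end{equation}

\noindent\textbf{Discussion.}
An agent with score at least $\tau>0$ always speaks and has weight one. An agent with a smaller score speaks with probability $a_i/\tau$ and is then inflated to score $\tau$. So $\widehat W$ is an unbiased estimate of the welfare of the agents that are not witnesses.

With Clarke's tax, layer $b$ would be priced at the slope of $C_i$ on that layer. In \eqref{eqprice} it is priced at the slope two layers higher. The regularizer makes $C_i$ curve upward so quickly that no agent with score at most $\tau$ wants a priced layer. An inflated report therefore raises the reservation, which benefits the rest of the group, but brings its sender nothing. The logarithm in $R$ supplies this curvature at small rates, and the entropy term supplies it at large rates. The shift costs each agent at most three layers.

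\subsection{Results}

\begin{theorem}\label{thmain}
Assume (A1) and (A2), and let $\eps\in(0,1)$. For $\eta=\eps/c$, with a suitable absolute constant $c$, the mechanism has the following properties.
\begin{enumerate}
\item[(i)] For all coins and all messages, the allocation is feasible, taxes are nonnegative, and silent agents pay nothing.
\item[(ii)] For all coins, following the protocol with the true utility is a weakly dominant strategy and gives a nonnegative payoff.
\item[(iii)] Under truthful play, $\E\,W(x)\ge(1-\eps)W^*$. The expected number of speakers is $O(\Gamma(\eps)/\eps^2)$, and each sends $O(\eps^{-1}\log(\Gamma(\eps)/\eps))$ real numbers.
\end{enumerate}
If a number $W_0>0$ with $W_0\le W^*\le2W_0$ is known, the same holds with no witnesses, no first stage, and $\tau=W_0/T$.
\end{theorem}

The proof rests on four lemmas. The first shows that two witnesses are enough to find the scale of the problem.

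\begin{lemma}[Threshold]\label{lemtau}
Under truthful play, the expected number of speakers is at most $T$, and $\E\tau\le3W^*/T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apptau}.
\end{proof}

The next two lemmas concern an agent $i$ that is not a witness. They hold for all coins and for arbitrary behavior of the other agents.

\begin{lemma}[Small agents do not buy]\label{lemsmall}
Let $\tau>0$. Let $g$ be concave, nondecreasing and linear on each layer, with $g(0)=0$ and $g(1)\le\tau$. Then for every $b>b_i^0$ the slope of $g$ on layer $b$ is strictly less than $\pi_{ib}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appsmall}.
\end{proof}

\begin{lemma}[Reservation matches demand]\label{lemmatch}
If agent $i$ is truthful, then for every $b\ge1$:
\begin{enumerate}
\item[(a)] $s_{ib}>\pi_{ib}$ implies $q_b\le y_i$;
\item[(b)] $s_{ib}<\pi_{ib}$ implies $y_i\le q_{b+2}$.
\end{enumerate}
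\end{lemma}
\begin{proof}
See Appendix~\ref{appmatch}.
\end{proof}

Part (a) says that the reservation never denies an agent a layer that it strictly wants, which will give truthfulness. Part (b) says that little of the reservation goes unused. It remains to compare the estimate $\widehat W$ with
\[
\overline W(z)=\sum_{i\text{ not a witness}}u_i(f_i(z)).
\]
Let $\E_1$ denote expectation conditional on the set of witnesses and on their variables $U_i$. This conditioning fixes $\tau$ and $\overline W$.

\begin{lemma}[Sampling error]\label{lemsample}
Under truthful play, $\E_1\widehat W(z)=\overline W(z)$ for every $z\in Z_\delta$. Moreover, $\Xi=\max_{z\in Z_\delta}\big[\widehat W(z)-(1+\eta)^2\,\overline W(z)\big]$ satisfies
\[
\E_1\Xi\le\eta W^*+O\big(\Gamma(\eta)\,\tau/\eta\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appsample}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmain}]
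(i) Every agent receives at most $r_if_i(\hat z)$, so $x\in X$ by (F1). Prices are nonnegative, and a silent agent receives only free layers.

(ii) The outcome of a witness does not depend on its behavior. Any other agent $i$ takes no part in the first stage and cannot affect the prices $\pi_{ib}$. Whatever it sends, it receives some level $b\le B_i$ and obtains
\[
u_i(q_0)+\sum_{b'=1}^{b}(s_{ib'}-\pi_{ib'})(q_{b'}-q_{b'-1}),
\]
where $u_i$ and $s_{ib'}$ refer to its true utility. Suppose that it is truthful. Slopes decrease and prices increase, so all terms with $b'\le b_i$ are nonnegative. For $b'>b_i$, either $s_{ib'}<\pi_{ib'}$ or $q_{b'}>y_i$. In the second case $s_{ib'}\le\pi_{ib'}$ by Lemma~\ref{lemmatch}(a). Hence $b_i$ maximizes the displayed payoff, and the maximum is at least $u_i(q_0)\ge0$.

(iii) We bound three losses in turn.

\emph{Delivery.} Layer $b_i+1$ fails one of the two conditions in \eqref{eqdeliver}. By Lemma~\ref{lemmatch}(b), either failure gives $y_i\le q_{b_i+3}=(1+\eta)^3q_{b_i}$. By \eqref{eqconc},
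\begin{equation}\label{eqloss1}
(1+\eta)^3\,W(x)\ge\overline W(\hat z).
\end{equation}

\emph{Rounding.} Let $z^*\in Z$ support an optimal allocation $x^*$ as in (F1), and put $\tilde z=(1-\eta)z^*+\eta\one\in Z_\delta$. Then $r_if_i(\tilde z)\ge(1-\eta)x_i^*$. Rounding $f_i(\tilde z)$ down to a level gives some $q_b$ with $b\le B_i$ and loses a factor of at most $1+\eta$. Hence $u_i(f_i(\tilde z))\ge\frac{1-\eta}{1+\eta}v_i(x_i^*)$. By Lemma~\ref{lemsample},
\begin{equation}\label{eqloss2}
\E\,\widehat W(\tilde z)=\E\,\overline W(\tilde z)\ge(1-\rho)\frac{1-\eta}{1+\eta}\,W^* .
\end{equation}

\emph{Regularization.} The optimality of $\hat z$ and the concavity of $\widehat W$ give
\begin{align}
\widehat W(\tilde z)-\widehat W(\hat z)
&\le-\mu\nabla R(\hat z)\cdot(\tilde z-\hat z)
=\mu\sum_e\Big[1-\frac{\tilde z_e}{\hat z_e}+(1+\log\hat z_e)(\tilde z_e-\hat z_e)\Big]\notag\\
&\le\mu\sum_e\big[1+\tilde z_e\log\tilde z_e-\hat z_e\log\hat z_e\big]
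\le\mu D(2+\log H).\label{eqloss3}
\end{align}
The second line uses the convexity of $z\log z$, the bound $-z\log z\le1$, and (F2). In either form, $\mu D(2+\log H)=O(\Gamma(\eta)\tau/\eta)$.

By \eqref{eqloss1} and the definition of $\Xi$, we have $(1+\eta)^5W(x)\ge\widehat W(\hat z)-\Xi$. Take expectations, and apply \eqref{eqloss2}, \eqref{eqloss3} and Lemma~\ref{lemsample}:
\[
(1+\eta)^5\,\E\,W(x)\ge(1-\rho)\frac{1-\eta}{1+\eta}W^*-\eta W^*-O\big(\Gamma(\eta)/\eta\big)\,\E\tau .
\]
Now $\rho\le2\eta^2$, and $\E\tau\le3\eta^2W^*/\Gamma(\eta)$ by Lemma~\ref{lemtau}. Thus $\E\,W(x)\ge(1-O(\eta))W^*$, which is at least $(1-\eps)W^*$ for a suitable $c$. The communication bounds follow from Lemma~\ref{lemtau}, the bound on $\bar B$, and the relations $H=O(\Gamma(\eta))$ and $\Gamma(\eta)=O(\Gamma(\eps))$.

If $W_0$ is known, then $\tau=W_0/T\le W^*/T$. Since $(r_i)_i\in X$, the expected number of speakers is at most $\sum_ia_i/\tau\le W^*/\tau\le2T$. The rest of the proof is unchanged, with $\rho=0$.
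\end{proof}

\section{A mechanism with strong budget balance and a unique equilibrium}\label{secsbb}

The preceding mechanism may collect a surplus. It may also have untruthful equilibria, since dominance is weak. Both can be removed when reports are fixed in advance.

\subsection{Mechanism}

In the game $\mathfrak G_0$, each agent enters a report in its own terminal before any coins are drawn, and the terminal then follows the protocol. Entering a report involves no communication. The designer chooses an agent $j$ uniformly at random.
\begin{itemize}
\item With probability $1-\eps$, it runs the mechanism of Theorem~\ref{thmain} with the report of $j$ replaced by zero, and pays all taxes to $j$.
\item With probability $\eps$, it chooses uniformly an agent $i\ne j$ and an index $b\in\{0,\dots,B_i\}$, and draws a price $p$ from the standard exponential distribution. If the value that $i$ reported for level $b$ is at least $p$, then $i$ receives the rate $r_iq_b$ and pays $p$ to $j$. All other rates and taxes are zero.
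\end{itemize}

\subsection{Results}

\begin{theorem}\label{thsbb}
Assume (A1) and (A2). In $\mathfrak G_0$ the allocation is feasible and the taxes sum to zero for all reports and coins. For risk-neutral agents, the true report is strictly dominant. Truthful reporting is therefore the only Nash equilibrium and the only coarse correlated equilibrium. It gives nonnegative payoffs, expected welfare at least $(1-2\eps-1/N)W^*$, and the communication bounds of Theorem~\ref{thmain}.
\end{theorem}

\begin{proof}
Feasibility and balance hold by construction. The outcome of $j$ does not depend on its report. For every other agent the true report is optimal in both branches and gives a nonnegative payoff. Suppose that a report differs from the truth at level $b$. With positive probability this agent and level are chosen and $p$ lies strictly between the true and reported values. The agent then either buys at a loss or forgoes a gain. This proves strict dominance, and the claims about equilibria follow.

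Setting $v_j$ to zero lowers the optimum by at most $v_j(x_j^*)$, which is $W^*/N$ on average. The expected welfare is thus at least $(1-\eps)^2(1-1/N)W^*$. The second branch has at most one speaker.
\end{proof}

\section{Lower bounds}\label{seclower}

We now drop all incentive constraints. A \emph{protocol} has public coins and makes a finite sequence of \emph{calls}. A call names an agent and a map from that agent's utility function to messages of any length, or to silence. Each call may depend on all earlier answers, and silence is observed at no cost. At the end the protocol outputs an allocation in $X$. It is \emph{$\eps$-efficient} if its expected welfare is at least $(1-\eps)W^*$ on every profile. It is \emph{one-round} if each agent is called once, with a map that does not depend on any answers.

The instances below involve finitely many utility functions. On them, a descending clock is a finite sequence of calls. The model therefore includes the mechanism of Section~\ref{secmech}, which is one-round when $W_0$ is known.

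\begin{theorem}\label{thlower}
Let $0<\eps\le1/112$. In (a)--(c), all coefficients equal one, the number of agents is sufficiently large, and the bound refers to the expected number of speakers on some profile. These bounds hold even if the protocol is given $W_0$ with $W_0\le W^*\le2W_0$.
\begin{enumerate}
\item[(a)] For every even $K$ there is a single-link network with $n=d=K$ on which every $\eps$-efficient protocol has $\Omega(K/\eps^2)$ speakers.
\item[(b)] For every $K\ge4$ there is a single-link network with $n=d=K$ on which every $\eps$-efficient one-round protocol has $\Omega(K\log K/\eps^2)$ speakers.
\item[(c)] For every even $K$ and every $L\ge K$ there is a network with $\kappa=K$ and $d=K(K+L)$ on which every $\eps$-efficient one-round protocol has $\Omega(\kappa d/\eps^2)$ speakers.
\item[(d)] On a single link with unit coefficients and $K\ge2$ groups of equal size, a deterministic protocol that always obtains welfare at least $(1/K+\eps)W^*$ has at least $\eps N/(2K)$ speakers on some profile.
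\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{applower}.
\end{proof}

Parts (b) and (c) match the two terms of $\Gamma$, the first up to a constant and the second up to the factor $\log(\kappa/\eps)$. Letting $\eps\to0$ in (a) shows that no exactly efficient protocol has a bound independent of $N$. In (d), the fraction $1/K$ is obtained without any messages by dividing the link equally.

\section{Discussion and Future work}\label{secdisc}

Free riding is usually seen as the difficulty in sharing a good. Here almost every member of a large group rides free and says nothing, and the allocation is nevertheless close to optimal. The designer solves one convex program of dimension $D$ for the reservation, and $O(\bar B)$ more for each speaker.

The results have limits. Witnesses and agents with small scores are indifferent about speaking, so the model assumes that sending a message costs its sender nothing. The strict incentives of Section~\ref{secsbb} require reports to be fixed before the coins are seen. The first stage assumes an ideal clock that stops after two messages, and all convex programs are assumed to be solved exactly. Collusion and false identities are not treated.

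The main open question concerns interaction on general networks. The instance in Theorem~\ref{thlower}(c) is hard because a few large agents determine which small agents matter. A protocol could listen to the large agents first, but they could then influence the sample from which their own prices are computed. We do not know whether a truthful interactive mechanism can remove the factor $\kappa$.

\appendices

\section{Proof of Lemma~\ref{lemtau}}\label{apptau}

Condition on all the $U_i$, and list the agents with positive score in decreasing order of priority. Almost surely there are no ties. The speakers of the two stages are the agents on this list up to and including the second witness, or the whole list if it has fewer than two witnesses. The marks are independent of the list. The number of speakers is therefore dominated by the waiting time for two successes in trials of probability $\rho$, whose mean is $2/\rho=T$.

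Let $A=\sum_ia_i$. Since $(r_i)_i\in X$, we have $A\le W^*$. Agent $i$ is a witness with priority above $s$ with probability at most $\rho a_i/s$. A union bound over pairs gives $\Prob(\tau>s)\le(\rho A/s)^2/2$. Hence
\[
\E\tau\le\int_0^\infty\min\Big\{1,\frac{(\rho A)^2}{2s^2}\Big\}\,ds=\sqrt2\,\rho A\le\frac{3W^*}{T}. \tag*{\qedsymbol}
\]

\section{Proof of Lemma~\ref{lemsmall}}\label{appsmall}

Slopes decrease and prices increase, so it suffices to treat $b=b_i^0+1$, and we may assume $\pi_{ib}<\infty$. Write $z^0=z^{-i}$ and $\xi^0=\xi_i^0$. Then $q_{b-1}\le\xi^0<q_b$, so $\theta=q_{b+1}/\xi^0>1+\eta$.

Let $\Delta(z)=R(z^0)+\nabla R(z^0)\cdot(z-z^0)-R(z)$. The function $F_{-i}+\mu\Delta$ is concave, and it has the same value and directional derivatives at $z^0$ as $F_{-i}$. It is therefore also maximized at $z^0$, which gives
\begin{equation}\label{eqbreg}
F_{-i}(z^0)-F_{-i}(z)\ge\mu\Delta(z)\qquad\text{for all } z\in Z_\delta .
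\end{equation}
Moreover, $\Delta(z)$ is a sum of nonnegative terms, one for each coordinate. If $z_e=\lambda z_e^0$ with $\lambda\ge1$, the term for $e$ equals
\[
(\lambda-1-\log\lambda)+z_e^0(\lambda\log\lambda-\lambda+1)
\ \ge\ (1+z_e^0)(\lambda-1-\log\lambda)
\ \ge\ (1+z_e^0)\frac{(\lambda-1)^2}{2\lambda}.
\]
The first inequality follows by comparing second derivatives in $\lambda$. The second follows from $\log\lambda\le(\lambda-1/\lambda)/2$. The last expression increases with $\lambda\ge1$.

Choose $e\in E_i$ with $\xi^0=\beta_{ie}z_e^0$. Every $z$ with $f_i(z)\ge q_{b+1}$ has $z_e\ge\theta z_e^0$. By \eqref{eqbreg},
\[
C_i(q_{b+1})\ge\mu(1+z_e^0)\frac{(\theta-1)^2}{2\theta}.
\]
Now use the convexity of $C_i$, the equality $C_i(\xi^0)=0$, the bound $(\theta-1)/(2\theta)>\eta/3$, and (F3):
\[
\pi_{ib}\ge\frac{C_i(q_{b+1})}{(\theta-1)\xi^0}
>\frac{\mu\eta(1+z_e^0)}{3\xi^0}
=\frac{\gamma\tau(1+z_e^0)}{\xi^0}
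\ge\frac{\tau\max\{1,\xi^0\}}{\xi^0}.
\]
By \eqref{eqconc}, the right side is at least $g(\xi^0)/\xi^0\ge g'(\xi^0)$, which is the slope of $g$ on layer $b$. \qed

\section{Proof of Lemma~\ref{lemmatch}}\label{appmatch}

We first note that $y_i$ maximizes $\hat u_i-C_i$. Indeed, if $C_i(\xi)<\infty$, then evaluating $F$ at a point attaining $C_i(\xi)$ gives
\[
\hat u_i(\xi)-C_i(\xi)\le F(\hat z)-F_{-i}(z^{-i})\le\hat u_i(y_i)-C_i(y_i).
\]

(a) Let $s_{ib}>\pi_{ib}$. Suppose first that $i$ is silent. Since $s_{ib}>0$, its score is positive, so $0<a_i\le\tau$. Lemma~\ref{lemsmall} applied to $u_i$ gives $b\le b_i^0$. Hence $q_b\le\xi_i^0=y_i$.

Suppose next that $i$ speaks and that $y_i<q_b$. Its weight is at least one, so the average slope of $\hat u_i$ on $[y_i,q_b]$ is at least $s_{ib}$. The average slope of $C_i$ on this interval is at most $\pi_{ib}$. For $b\le b_i^0$ both are zero, and for $b>b_i^0$ this follows from convexity. Thus $\hat u_i-C_i$ is larger at $q_b$ than at $y_i$, a contradiction.

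(b) Let $s_{ib}<\pi_{ib}$, which forces $b>b_i^0$. The slope $\hat s$ of $\hat u_i$ on layer $b$ is also less than $\pi_{ib}$. Indeed, if $a_i\ge\tau$ then $\hat u_i=u_i$. Otherwise $\tau>0$ and $\hat u_i(1)\le\tau$, so Lemma~\ref{lemsmall} applies. If $y_i>q_{b+2}$, concavity and convexity give
\[
\hat u_i(y_i)-\hat u_i(q_{b+2})\le\hat s\,(y_i-q_{b+2})<\pi_{ib}\,(y_i-q_{b+2})\le C_i(y_i)-C_i(q_{b+2}).
\]
This again contradicts the optimality of $y_i$. \qed

\section{Proof of Lemma~\ref{lemsample}}\label{appsample}

All expectations in this appendix are conditional, as in $\E_1$. Call an agent \emph{small} if it is not a witness and $0<a_i<\tau$. Independently for each small agent, $\hat u_i$ equals $(\tau/a_i)u_i$ with probability $a_i/\tau$ and is zero otherwise. For all other agents that are not witnesses, $\hat u_i=u_i$. This proves unbiasedness. The latter agents contribute nonpositive terms to each difference bounded below, so we consider only small agents, and may assume $\tau>0$.

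If $Y$ is a sum of independent variables with values in $[0,\lambda]$, then
\begin{equation}\label{eqmgf}
\E\exp\Big(\frac\eta\lambda\big(Y-(1+\eta)\E Y\big)\Big)\le1 .
\end{equation}
Indeed, convexity gives $\E\exp(\eta Y/\lambda)\le\exp((\mathrm{e}^\eta-1)\E Y/\lambda)$, and $\mathrm{e}^\eta-1\le\eta(1+\eta)$.

\medskip\noindent\textbf{Link form.}
Round each coordinate of $z\in Z_\delta$ down to a level, obtaining $z^\circ\in Z_\delta$. There are at most $\bar B^d$ such points. Since $z^\circ\le z\le(1+\eta)z^\circ$, \eqref{eqconc} gives
\[
\widehat W(z)-(1+\eta)^2\overline W(z)\le(1+\eta)\big[\widehat W(z^\circ)-(1+\eta)\overline W(z^\circ)\big].
\]
For a small agent, $\hat u_i(f_i(z^\circ))\le\kappa\tau$ by \eqref{eqconc} and (F2). Sum \eqref{eqmgf} over the points $z^\circ$ and apply Jensen's inequality. This yields
\[
\E\,\Xi\le(1+\eta)\frac{\kappa\tau}{\eta}\,d\log\bar B=O\Big(\frac\tau\eta\,\kappa d\log\frac\kappa\eta\Big).
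\]

\noindent\textbf{Class form.}
Let $V_j$ and $\widehat V_j$ be the sums of $u_i$ and $\hat u_i$ over the small agents of class $j$. We split the error at the reference rate:
\begin{equation}\label{eqsplit}
\widehat V_j(z_j)-(1+\eta)V_j(z_j)\le\max_{0\le\xi\le1}\big(\widehat V_j-V_j\big)(\xi)
+\int_1^{\max\{1,z_j\}}\big(\widehat V_j'-(1+\eta)V_j'\big)(\xi)\,d\xi .
\end{equation}

\emph{Rates below one.} The maximum is attained in the finite set consisting of $0$ and the levels up to $1$. Let $\omega_i$ be independent standard normal variables, and put $G(\xi)=\sum_i\omega_i\hat u_i(\xi)$, summed over the small agents of the class. Symmetrization, followed by the comparison of random signs with normal variables~\cite[Ch.~6]{V}, gives
\[
\E\max_\xi(\widehat V_j-V_j)(\xi)\le2\sqrt{\pi/2}\;\E\max_\xi G(\xi).
\]
Condition on the functions $\hat u_i$. For $\xi\le\xi'\le1$, each increment $\hat u_i(\xi')-\hat u_i(\xi)$ lies in $[0,\tau]$. Hence
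\[
\E\big(G(\xi')-G(\xi)\big)^2\le\tau\big(\widehat V_j(\xi')-\widehat V_j(\xi)\big).
\]
The right side is the variance of the corresponding increment of a Brownian motion observed at the times $\tau\widehat V_j(\xi)$.

The Sudakov--Fernique inequality~\cite[Ch.~7]{V} states that if every increment of one centered Gaussian vector has variance at most that of the corresponding increment of another, then its expected maximum is no larger. Brownian motion on $[0,s]$ has expected maximum $\sqrt{2s/\pi}$. Removing the conditioning by Jensen's inequality, we obtain
\[
\E\max_\xi(\widehat V_j-V_j)(\xi)\le2\sqrt{\tau V_j(1)}\le\eta V_j(1)+\tau/\eta .
\]
The sum of these bounds over $j$ is at most $\eta W^*+n\tau/\eta$.

\emph{Rates above one.} For $\xi\ge1$, \eqref{eqconc} shows that $\widehat V_j'(\xi)$ is a sum of independent variables in $[0,\tau]$. Put
\[
\Delta_j(\xi)=\Big(\widehat V_j'(\xi)-(1+\eta)V_j'(\xi)-\frac\tau\eta\log n\Big)_+ .
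\]
By \eqref{eqmgf} and Markov's inequality, $\Prob(\Delta_j(\xi)>s)\le n^{-1}\exp(-\eta s/\tau)$. Thus $\E\Delta_j(\xi)\le\tau/(\eta n)$. Since $\sum_jz_j\le n$, the sum over $j$ of the integrals in \eqref{eqsplit} is at most
\[
\frac\tau\eta\,n\log n+\sum_j\int_1^n\Delta_j(\xi)\,d\xi ,
\]
for all $z\in Z_\delta$ at once. The last sum has expectation at most $n\tau/\eta$.

Altogether, $\E\,\Xi\le\eta W^*+(n\tau/\eta)(2+\log n)$. \qed

\section{Proof of Theorem~\ref{thlower}}\label{applower}

Parts (a)--(c) use the standard testing method for statistical lower bounds~\cite[Ch.~2]{Ts}. We bound the expected number of speakers under a random profile, which gives the same bound for some fixed profile.

\medskip\noindent\textbf{Common setting.}
Let $\zeta=28\eps\le1/4$. An \emph{ordinary} class has $M$ agents with utilities $\theta_i\min\{x,1\}/M$, where $\theta_i\in\{1,2\}$. Each ordinary class is either good or bad. Given these labels, the $\theta_i$ are independent, with $\Prob(\theta_i=2)=1/2+\zeta$ in a good class and $1/2$ in a bad class. We may assume that the members of an ordinary class all receive the same rate $m\in[0,1]$, since raising them to the class maximum and truncating at one preserves feasibility and does not lower welfare.

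The \emph{nominal} welfare is obtained by replacing each $\theta_i$ by its conditional mean, $3/2+\zeta$ or $3/2$. As $M\to\infty$, the expected maximum difference between actual and nominal welfare tends to zero. So for an $\eps$-efficient protocol,
\begin{equation}\label{eqnominal}
\E[\text{nominal loss}]\le\eps\cdot(\text{nominal optimum})+o(1),
\end{equation}
where $o(1)$ does not depend on the protocol.

An ordinary agent is \emph{revealed} at the first call whose map distinguishes its two possible utilities. At least one of these utilities then causes it to speak. Given the labels and the past, each has probability at least $1/4$. Hence, if $Q$ is the number of revealed agents,
\begin{equation}\label{eqreveal}
\E[\text{number of speakers}]\ge\E Q/4 .
\end{equation}
The Kullback--Leibler divergence between the two laws of $\theta_i$, in either order, is at most $\zeta^2/(3/16)\le6\zeta^2$.

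Suppose that $P$ disjoint pairs of classes each contain one good class, chosen by an independent fair bit. Let $m_j^+$ and $m_j^-$ be the rates of the good and bad classes of pair $j$. Let $Q_j$ count the revealed agents of that pair. We claim that
\begin{equation}\label{eqpairs}
\E\sum_{j=1}^P(m_j^+-m_j^-)\le\Big(3\zeta^2P\;\E\sum_{j=1}^PQ_j\Big)^{1/2}.
\end{equation}
To see this, fix the coins and all other labels, and compare the laws of the transcript under the two values of bit $j$. By the chain rule, their divergence in either order is at most $6\zeta^2$ times the mean of $Q_j$ under the first law. By Pinsker's inequality, their total variation distance is at most $(3\zeta^2\E Q_j)^{1/2}$. The difference between the two rates of the pair lies in $[-1,1]$ and is determined by the transcript. So $\E(m_j^+-m_j^-)$ is at most this distance. Averaging and the Cauchy--Schwarz inequality give \eqref{eqpairs}.

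If $\sum_j(m_j^++m_j^-)\le P$ and $\E\sum_jm_j^+\ge3P/4$, the left side of \eqref{eqpairs} is at least $P/2$. In that case
\begin{equation}\label{eqQ}
\E\sum_jQ_j\ge\frac{P}{12\zeta^2}.
\end{equation}

\noindent\textbf{Part (a).}
Take one link of capacity $P=K/2$. Each group is an ordinary class, and the groups are paired as above. Always $P\le W^*\le2P$. The nominal optimum is $(3/2+\zeta)P\le2P$, and the nominal loss is at least $\zeta(P-\sum_jm_j^+)$. For large $M$, \eqref{eqnominal} bounds the expected loss by $7\eps P=\zeta P/4$. Thus \eqref{eqQ} applies, and \eqref{eqreveal} gives at least $K/(96\zeta^2)$ speakers.

\medskip\noindent\textbf{Part (b).}
Take one link of capacity $1$ and $K$ groups, each an ordinary class. One uniformly chosen group $k^*$ is good. Always $1\le W^*\le2$. As in (a), $\E\,m_{k^*}\ge3/4$ for large $M$. Guess group $k$ with probability $m_k$. The guess equals $k^*$ with probability at least $3/4$.

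Let $\Prob_k$ be the law of the coins and transcript when $k^*=k$, and let $\Prob_0$ be their law when all groups are bad. Under $\Prob_0$, the guess equals an independent uniform index with probability at most $1/K$. The data processing inequality gives
\[
\frac1K\sum_k\mathrm{KL}(\Prob_k\,\|\,\Prob_0)\ge\frac34\log K-\log2\ge\frac14\log K .
\]
In a one-round protocol the set of revealed agents depends only on the coins. The left side is therefore at most $6\zeta^2\,\E Q/K$. By \eqref{eqreveal}, there are at least $K\log K/(96\zeta^2)$ speakers.

\medskip\noindent\textbf{Part (c).}
Index the groups by $k\in\mathbb Z_K$ and arrange them in $K/2$ pairs. There are $K$ \emph{gate} links $h\in\mathbb Z_K$ of capacity $1$, and $L$ \emph{trunk} links $l$ of capacity $K/2$. For every $(k,h,l)$, group $k$ has an ordinary class with route $\{h,l\}$. For every $(k,h)$, it also has one agent with route $\{h\}$. Thus $\kappa=K$ and $d=K(K+L)$.

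Draw $\sigma\in\mathbb Z_K$ uniformly. The agent $(k,h)$ has utility $2Lx$ if $h=k+\sigma$, and zero otherwise. For each $\sigma'\in\mathbb Z_K$, each trunk $l$ and each pair $\{k,k'\}$, an independent fair bit makes one of the classes $(k,k+\sigma',l)$ and $(k',k'+\sigma',l)$ good and the other bad. Call the classes with $\sigma'=\sigma$ \emph{relevant}. They form $P=KL/2$ pairs.

A unit of gate $h$ given to a group other than $h-\sigma$ is worth at most $2L$ to the $L$ irrelevant classes that can use it. It would be worth $2L$ to the agent $(h-\sigma,h)$. Hence the irrelevant classes and the single-link agents together contribute at most $2KL=4P$, to actual or to nominal welfare. This value is attained by giving each gate $h$ to group $h-\sigma$, which allows any rate up to one for each relevant class. The trunks impose $\sum_j(m_j^++m_j^-)\le P$ on the relevant classes.

It follows that $5P\le W^*\le6P$ always. The nominal optimum is $4P+(3/2+\zeta)P\le6P$, and the nominal loss is at least $\zeta(P-\sum_jm_j^+)$. For large $M$, \eqref{eqnominal} again bounds the expected loss by $\zeta P/4$. Inequality \eqref{eqpairs} holds conditionally on $\sigma$, and hence unconditionally by Jensen's inequality. So \eqref{eqQ} holds for the relevant classes.

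In a one-round protocol the set of revealed agents is independent of $\sigma$, and each ordinary class is relevant with probability $1/K$. Therefore $\E Q\ge KP/(12\zeta^2)$. By \eqref{eqreveal}, there are at least $K^2L/(96\zeta^2)$ speakers. This is $\Omega(\kappa d/\eps^2)$ because $d\le2KL$.

\medskip\noindent\textbf{Part (d).}
Normalize the capacity to $1$, let each group have $G=N/K$ members, and let every utility be $0$ or $x$. Suppose that the protocol never has more than $S$ speakers. Whenever a call distinguishes the two utilities of an agent whose utility is not yet fixed, fix it to one that speaks. At termination at most $S$ agents are fixed, and the transcript is consistent with any utilities for the others.

Some group receives bandwidth at most $1/K$. Give its unfixed members the utility $x$, and give all other unfixed agents the utility $0$. The welfare is then at most $S+G/K$, while $W^*\ge G-S$. The guarantee requires $S+G/K\ge(1/K+\eps)(G-S)$, which implies $S\ge\eps G/2$. \qed

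\end{document}
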